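# Stable Factored Linear Action Models Can Need Quasi-Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Planning with a factored linear action model is usually made convergent by bounding the $L^1$ norm of its signed kernel by one. Under this constraint, a model that predicts $k$ given functions exactly may need dimension $2^{k-1}$. In this paper we determine how much can be saved by allowing contraction in an arbitrary lattice norm, chosen together with the model. Fix the number of actions $A$ and the discount factor $\gamma$, and take the worst case over finite MDPs. If $A\gamma^2<1$, dimension $k$ suffices. We prove that if $A\gamma^2>1$, the least dimension is $\exp((\log k)^{2+o(1)})$. If the model may keep several copies of a state, it is $\exp((\log k)^{3/2+o(1)})$. Both lower bounds tolerate prediction error $1/k$. When $(A-1)\gamma^2>4$, they extend, at error $1/(2k)$, to all models in which every nonstationary Markov policy has a convergent value series.**

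## I. Introduction

Yao, Szepesvári, Pires and Zhang [1] proposed planning with low-rank signed kernels. Their Corollary 4, which builds on [2], gives a recipe: choose a space $\mathcal F$ that should nearly contain the optimal value function, and build a model that is accurate on $\mathcal F$ and whose rows have $L^1$ norm at most one. Accuracy alone costs dimension $k=\dim\mathcal F$, while the norm constraint can make the cost exponential. Pires and Szepesvári [3] replaced the constraint by contraction in a Banach lattice norm. We ask how small a model can become under any such relaxation. For $A\gamma^2>1$ the answer is quasi-polynomial in $k$, and we find its logarithm up to powers of $\log\log k$. In particular, with two actions and $\gamma=3/4$, no choice of lattice norm and fitting method always gives polynomial dimension.

Accuracy on a function class is now called value equivalence [4]. The anchor-state methods of [5, 6] obtain their guarantees from a convex hull condition, which can require every state to be an anchor. Lookahead is known to help stability [7], and stability with given features has been studied through the joint spectral radius [8]. The closest lower bounds we know are of two kinds. Figiel, Johnson and Schechtman [9] bound from below the rank of bounded operators that fix a subspace of $L^1$. There the norm is prescribed, whereas our model chooses its own. Weisz, Szepesvári and György [10] prove exponential query lower bounds for planning when the number of actions grows. For fixed $A$ and realizable optimal values, polynomially many queries suffice (see [10]), so the obstruction found here is of a different kind.

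## II. Background and Notation

An MDP has a finite state set $\mathcal X$, an action set $\mathcal A$ of size $A$, stochastic matrices $P^a$, rewards $r^a$ and a discount factor $\gamma\in(0,1)$. Its optimal value function is $V^*$. Functions are column vectors and signed measures are row vectors. The product of a measure and an indicator is taken pointwise.

A *lattice norm* is a norm for which $|g|\le|g'|$ implies $\|g\|\le\|g'\|$. Its dual $\|\mu\|_*=\max_{\|g\|\le1}\mu(g)$ is again a lattice norm. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $A$ and $\gamma$ and may change from line to line.

## III. Stable Factored Linear Models

**Definition 1** (Model). *A model of dimension $d$ consists of a finite set $\mathcal S\supseteq\mathcal X$, a map $\iota:\mathcal S\to\mathcal X$ that fixes $\mathcal X$, and matrices $Q^a(x,y)=\psi(x,a)^\top\xi(y)$ on $\mathcal S$, where $\psi$ and $\xi$ take values in $\mathbb R^d$. We call $x$ a copy of $\iota(x)$. The model is plain if $\mathcal S=\mathcal X$. Its error on a space $\mathcal F\subseteq\mathbb R^{\mathcal X}$ is*
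$$\epsilon(\mathcal F)=\max\{\|Q^a(f\circ\iota)-(P^af)\circ\iota\|_\infty:\ a\in\mathcal A,\ f\in\mathcal F,\ \|f\|_\infty\le1\}.$$
*It is exact if $\epsilon(\mathcal F)=0$.*

Plain models are the factored linear action models of [1]. Copies let a state appear several times with different rows, as it does in a search tree. We identify $f$ with $f\circ\iota$.

**Definition 2** (Stability). *A model is stable if, for some lattice norm on $\mathbb R^{\mathcal S}$ and some $\rho<1$,*
$$\gamma\,\big\|\max_a|Q^ag|\big\|\le\rho\|g\|\qquad\text{for all }g.$$

Stability makes the Bellman operator $\hat Tg=\max_a(r^a+\gamma Q^ag)$ a contraction for every reward. Here are three examples.

**Example 1** (The $L^1$ Constraint). The condition of [1] gives stability in the supremum norm. To see its cost, let $\mathcal X=\{-1,1\}^k$, let $P^a$ be the identity, and let $\mathcal F$ be the linear functions. The function $y\mapsto x^\top y/k$ has absolute value below one except at $\pm x$. So an exact row at $x$ with $L^1$ norm at most one is nonzero and supported on copies of $\pm x$. This forces $d\ge2^{k-1}$.

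**Example 2** (Compressed Contractions). Suppose, as in [3], that $Q^a=\mathcal Q^a\mathcal R$, where $\mathcal R$ evaluates a function at a list of states. Suppose also that $\gamma\|\max_a|\mathcal R\mathcal Q^aw|\|_{\mathcal W}\le\rho\|w\|_{\mathcal W}$ for a lattice norm and some $\rho<1$. Then the model is stable in the norm $\|\mathcal Rg\|_{\mathcal W}+\tau\|g\|_\infty$ for small $\tau>0$.

**Example 3** (Least Squares). If $A\gamma^2<1$, the classical argument of [11] gives an exact stable plain model of dimension $\dim\mathcal F$. Choose $\tau>1$ with $\tau A\gamma^2<1$. Let $\bar P$ be the average of the $P^a$, and put $\nu=\sum_{t\ge0}\tau^{-t}\nu_0\bar P^t$ with $\nu_0$ uniform. Then $\nu\bar P\le\tau\nu$. Let $\Pi$ be the $L^2(\nu)$ projection onto $\mathcal F$, and set $Q^a=P^a\Pi$. By Jensen's inequality,
$$\nu\big(\max_a|Q^ag|^2\big)\le A\,(\nu\bar P)\big((\Pi g)^2\big)\le\tau A\,\nu(g^2).$$

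### A. Bounds on the Dimension

Let $d_{\rm pl}(k,\epsilon)$ be the least $d$ such that every MDP and every $\mathcal F$ with $\dim\mathcal F\le k$ admit a stable plain model of dimension at most $d$ and error at most $\epsilon$. Define $d_{\rm cp}(k,\epsilon)$ in the same way with copies allowed.

**Theorem 1.** *Let $A\gamma^2>1$. For all sufficiently large $k$ and all $0\le\epsilon\le1/k$,*
$$c\,\frac{(\log k)^2}{(\log\log k)^2}\le\log d_{\rm pl}(k,\epsilon)\le C(\log k)^2.$$

**Theorem 2.** *Under the same conditions,*
$$c\,\frac{(\log k)^{3/2}}{\log\log k}\le\log d_{\rm cp}(k,\epsilon)\le C(\log k)^{3/2}.$$

Thus the threshold in Example 3 is sharp: on crossing it, the dimension jumps from linear to superpolynomial. The theorems also show that copies save more than any polynomial change of dimension. The lower bounds concern rank, so they apply even when $\xi$ is spread over all states.

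With more actions, we can remove norms from the hypothesis altogether.

**Corollary 3.** *Let $(A-1)\gamma^2>4$ and $\epsilon\le1/(2k)$. Both lower bounds remain true if stability is replaced by convergence of $\sum_t\gamma^tQ^{\pi_1}\cdots Q^{\pi_t}$ for every sequence of maps $\pi_t:\mathcal S\to\mathcal A$. Here $Q^\pi(x,\cdot)=Q^{\pi(x)}(x,\cdot)$.*

### B. A Policy Error Bound

A *signed policy* is a function $\sigma$ with $\sum_a|\sigma(x,a)|\le1$ for each $x\in\mathcal S$. Put $Q^\sigma(x,\cdot)=\sum_a\sigma(x,a)Q^a(x,\cdot)$, and define
$$\Lambda_t=\sup_{\sigma_1,\dots,\sigma_t}\|\gamma^tQ^{\sigma_1}\cdots Q^{\sigma_t}\|_{\infty\to\infty},\qquad\Lambda=\sum_{t\ge0}\Lambda_t.$$

**Lemma 4.** *A model with $\Lambda<\infty$ is stable. If it is also exact, the policy $\hat\alpha$ that is greedy in the model at the fixed point $\hat V$ of $\hat T$ satisfies*
$$\|V^{\hat\alpha}-V^*\|_\infty\le\frac{2\Lambda^3}{1-\gamma}\inf_{f\in\mathcal F}\|V^*-f\|_\infty.$$

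*Proof.* Consider the lattice norm
$$\|g\|=\sum_{t\ge0}\ \sup_{\sigma_1,\dots,\sigma_t,\ |g'|\le|g|}\|\gamma^tQ^{\sigma_1}\cdots Q^{\sigma_t}g'\|_\infty.$$
Every function dominated in absolute value by $\max_a|Q^ag|$ equals $Q^\sigma g$ for some $\sigma$. Hence $\gamma\|\max_a|Q^ag|\|\le\|g\|-\|g\|_\infty\le(1-1/\Lambda)\|g\|$.

Let $\zeta$ be the infimum in the statement. Exactness gives $\gamma\|Q^aV^*-P^aV^*\|_\infty\le\Lambda\zeta$. For some $\sigma$,
$$\hat V-V^*=\gamma Q^\sigma(\hat V-V^*)+(\hat TV^*-V^*),$$
so $\|\hat V-V^*\|_\infty\le\Lambda^2\zeta$. The model's action values are therefore within $\Lambda_1\Lambda^2\zeta+\Lambda\zeta\le\Lambda^3\zeta$ of the optimal ones. A greedy action loses at most twice this amount per step. ∎

The models that we construct are exact and have $\Lambda\le k^C$. They therefore retain the guarantee of [1, Corollary 4] up to a factor polynomial in $k$.

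*Proof of Corollary 3.* Choose $\gamma'<\gamma/2$ with $(A-1)\gamma'^2>1$, and take a hard instance for $A-1$ actions and discount $\gamma'$. Add an action "stop" that leads to a new absorbing state, and extend $\mathcal F$ by zero there. Let $Q$ be a model as in the corollary.

Along each infinite sequence, the discounted products tend to zero. By König's lemma, every sequence has a prefix of uniformly bounded length whose discounted product has norm at most $1/2$. Hence all discounted products are uniformly bounded.

Restrict $\tilde Q^a=Q^a-Q^{\rm stop}$ to copies of the old states. This model has the same dimension and error at most $1/k$. For an extreme signed policy $\sigma$, the matrix $\tilde Q^\sigma$ is the restriction of a difference $Q^\pi-Q^{\pi'}$ whose rows vanish at copies of the new state. Expanding products and using convexity, we find that $\Lambda_t$ for $\tilde Q$ at discount $\gamma'$ is at most a fixed multiple of $(2\gamma'/\gamma)^t$. So $\tilde Q$ is stable, and the theorems apply. ∎

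## IV. Constructing Stable Models

In this section we prove the upper bounds, taking $P$ as known. If $|\mathcal X|\le k$, we use $Q=P$. Otherwise we enlarge $\mathcal F$ to dimension $k$.

Choose states $\bar x_1,\dots,\bar x_k$ that maximize the absolute determinant of the evaluations of a basis of $\mathcal F$. This is a barycentric spanner [12]. By Cramer's rule, $\mathcal F$ has a basis $\phi=(\phi_1,\dots,\phi_k)^\top$ with $|\phi_i|\le1$ and $\phi_i(\bar x_j)=\mathbb I\{i=j\}$. The *extrapolation row* at $(x,a)$ is $\sum_i(P^a\phi_i)(x)\delta_{\bar x_i}$. It is exact and has $L^1$ norm at most $k$.

As in lookahead methods [7], we let discounting pay for an occasional extrapolation. Note that a model whose rows are all supported on the same $d$ elements has dimension at most $d$.

### A. The Plain Construction

By Carathéodory's theorem, each pair $(x,a)$ has an exact probability row with at most $k+1$ atoms. These rows define a directed graph. Let $m=\lceil2\log k/\log(1/\gamma)\rceil$, and let $t(x)$ be the distance from the spanner to $x$, truncated at $m$. Use the probability rows when $t(x)<m$ and the extrapolation rows otherwise.

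All rows are supported on a common set of at most $k\sum_{t\le m}(A(k+1))^t=\exp(O(\log^2k))$ states. The weight $w(x)=\gamma^{-t(x)/2}$ satisfies
$$\gamma\sum_y|Q^a(x,y)|w(y)\le\sqrt\gamma\,w(x)$$
for both kinds of row. Hence $\Lambda_t\le\gamma^{(t-m)/2}$ and $\Lambda=O(k)$. This proves the upper bound of Theorem 1.

### B. The Construction with Copies

Here we sample far fewer than $k$ successors per row and correct the sampling error by least squares. Put $h=\lceil\sqrt{\log k}\rceil$ and $s=(8A)^h$.

We first build a *block* below one element $x$, called its anchor. Let $\mathcal L_0$ be a list of $25k^4s^2$ copies of $x$. Given $\mathcal L_t$, there are $N=A|\mathcal L_t|$ pairs $i=(y,a)$. For each pair, draw independent successors $y_{i1},\dots,y_{is}$ from $P^a(y,\cdot)$. Let $\mathcal L_{t+1}$ consist of fresh copies of these $Ns$ successors and $Ns/k$ fresh copies of each $\bar x_j$. Define
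$$e_i=P^a\phi(y)-\frac1s\sum_l\phi(y_{il}),\qquad\hat\Sigma=\frac1{Ns}\sum_{i,l}\phi(y_{il})\phi(y_{il})^\top.$$
The second moment of $\phi$ on $\mathcal L_{t+1}$ is $\Sigma=(\hat\Sigma+I/k)/2$.

The matrix $\Delta=N^{-1}\sum_ie_ie_i^\top-\hat\Sigma/s$ is an average of $N$ independent matrices. Each has a negative semidefinite mean and Frobenius norm at most $5k$. Thus $\mathbb E\|\Delta-\mathbb E\Delta\|_F^2\le25k^2/N\le(ks)^{-2}$. We fix an outcome with $\Delta\preceq I/(ks)$, that is,
$$\frac1N\sum_ie_ie_i^\top\preceq\frac2s\Sigma.\tag{1}$$
Let $\theta(g)$ be the least-squares coefficient of $g$ on $\phi$ over $\mathcal L_{t+1}$. The rows
$$Q^ag(y)=\frac1s\sum_lg(y_{il})+e_i^\top\theta(g)\tag{2}$$
are exact. We continue up to $\mathcal L_h$, whose size is $M=25k^4s^2(2As)^h=k^{O(1)}$.

Give each list its root-mean-square norm. Under any signed policy, the first term of (2) has operator norm at most $\sqrt{2A}$, and it is nonexpansive in the supremum norm. By (1), the second term has operator norm at most $\sqrt{2A/s}$.

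Expand a product of at most $h$ consecutive steps. The terms containing a correction have total norm at most $2^h(2A)^{h/2}s^{-1/2}=1$. So the product maps any $g$ with $\|g\|_\infty\le1$ to a function of root-mean-square at most $2$.

Give the anchor the average of the rows of $\mathcal L_0$, and discard $\mathcal L_0$. Within a block, a multistep row then has $L^1$ norm at most $2$ if it starts at the anchor, and at most $2\sqrt M$ otherwise.

Now take fresh copies of the spanner as *roots* and build a block below each. Use the elements of each final list as anchors for the next generation of blocks. For large $k$ we have $2\gamma^h\le\gamma^{h/2}$, so some $J=O(\sqrt{\log k})$ satisfies $(2\gamma^h)^Jk\le1/2$. Stop after $J$ generations. Give the last elements, and the original states, extrapolation rows supported on the roots.

A discounted product started at a root returns to the roots after $hJ+1$ steps, with $L^1$ norm at most $1/2$. From any element it reaches the roots within $hJ+1$ steps, with norm at most $4k\sqrt M$ along the way. Hence $\Lambda=k^{O(1)}$. The rows are supported on $M^{O(J)}=\exp(O((\log k)^{3/2}))$ elements, which proves the upper bound of Theorem 2.

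## V. Lower Bounds

In both hard MDPs, a state stores past actions and random bits, and $\mathcal F$ sees mainly short hashes of the bits. A controller can write information about old bits into its later actions. We show that this exposes any model that preserves the hashes but loses the bits.

Passing between two kernels through many small differences is an idea from counterexamples to the approximation property [13, 14]. The main difficulty here is that the norm is unknown, so every estimate on it has to come from the dynamics.

### A. Testing a Stable Model

Fix a stable model, and scale its norm so that $\|\mathbf 1\|=1$. Then $\|\mu\|_1\le\|\mu\|_*$. Call a matrix *tame* if its operator norm is at most one. The matrices $\gamma Q^\sigma$ are tame, as are diagonal matrices with entries in $[-1,1]$. Products and averages of tame matrices are tame.

If $T$ is tame, so is the *masked* matrix $T(x,y)\mathbb I\{G(x)=G'(y)\}$, for any maps $G,G'$. Indeed, it is the expectation of $\varepsilon_{G(x)}T(x,y)\varepsilon_{G'(y)}$ over independent signs. The maps may be partial, with zero entries where they are undefined.

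**Lemma 5.** *Let $T$ be tame, and let*
$$T'(x,y)=T(x,y)\,\mathbb I\{G(x)=G'(y)\}\,\chi(x)\,\Gamma(\eta(x),y),$$
*where $|\chi|,|\Gamma|\le1$ and $\eta$ takes values in $\mathbb Z_N$. Suppose that $G(x)=G'(y)$ implies $\lambda(x)=\lambda'(y)$, for labels $\lambda,\lambda'$ in $\mathbb Z_N$. Then, for $\mu$ supported on the domain of $G$,*
$$\mu T'=\frac1N\sum_{r\in\mathbb Z_N}\big(N\mu\,\mathbb I\{\lambda=\eta+r\}\big)T_r,$$
*where each $T_r$ is tame and vanishes unless $G(x)=G'(y)$.*

*Proof.* Obtain $T_r$ from $T'$ by replacing $\eta(x)$ with $\lambda'(y)-r$. It is a masked matrix multiplied by two tame diagonal matrices. It agrees with $T'$ on the rows where $\lambda=\eta+r$. ∎

**Lemma 6.** *Let $T$ be tame with rank at most $d$, and let $\mu\ge0$. If $(U_v)$ and $(V_v)$ are each a family of disjoint subsets of $\mathcal S$, then*
$$\sum_v\Big|\sum_{x\in U_v,\,y\in V_v}\mu(x)T(x,y)\Big|^{1/2}\le d\,\|\mu\|_*^{1/2}.$$

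*Proof.* By Auerbach's lemma, the range of $T$ has a basis of unit vectors whose coordinate functionals have norm one. So $T=\sum_{r\le d}g_r\nu_r$ with $\|g_r\|\le1$ and $\|\nu_r\|_*\le1$. By subadditivity of the square root and Cauchy–Schwarz, the left side is at most $\sum_r(\mu(|g_r|)\|\nu_r\|_1)^{1/2}$. ∎

Since $A\gamma^2>1$, we can fix an integer $n\ge2$ with
$$\beta:=A^{-(1-1/n)^2/2}<\gamma.$$

**Lemma 7.** *For integers $\ell\ge2$ and $N\ge2^n$, there is a random map $H$ on $\{0,1\}^\ell$, with at most $N^{C\log\ell}$ realizations and at most $N^C$ values, such that for all $z,z'$,*
$$\Pr[H(z)=H(z')]-\mathbb I\{z=z'\}=\kappa\,\mathbb E[\chi(z)\Gamma(\eta(z),z')].$$
*Here $\chi,\Gamma,\eta$ are random functions with $|\chi|,|\Gamma|\le1$ and $\eta(z)\in\mathbb Z_N$, and $0<\kappa\le CN^{-(1-1/n)/2}\log\ell$.*

*Proof.* Let $q$ be the largest power of two with $q^n\le N$. The number $R=(q^n-1)/(q-1)$ of linear hyperplanes in $\mathbb F_q^n$ is odd, and $2^{-n}N^{1-1/n}\le R\le N$.

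Regard $z$ as $\ell$ symbols of $\mathbb F_q$. In one *round*, pad the symbols with zeros to a multiple of $n$ and arrange them as a matrix $Z$ with $n$ columns. Replace $Z$ by its restriction $Z|_Y$ to a uniformly random hyperplane $Y$, written in a fixed basis of $Y$. A round turns $m$ symbols into at most $(1-1/n)m+n$. After $t=\lceil n\ln\ell\rceil$ rounds, at most $n^2+1$ remain. These form $H(z)$, and the two counts follow.

Suppose that $z,z'$ enter a round as $Z,Z'$. They first collide in this round with probability $R^{-1}\mathbb I\{\operatorname{rank}(Z-Z')=1\}$. So the left side of the identity equals $(t/R)\Pr[\operatorname{rank}(Z-Z')=1]$, for a uniformly chosen round.

Draw a uniform row vector $u$, and independent signs $\varepsilon(Y,F)$ indexed by hyperplanes $Y$ and linear maps $F$ on $Y$. Put
$$\chi(z)=\operatorname{sgn}\sum_Y\varepsilon(Y,Z|_Y),\qquad\eta(z)=uZ,$$
with $\mathbb F_q^n$ identified with a subset of $\mathbb Z_N$. For $\eta\in\mathbb F_q^n\setminus\{uZ'\}$, put $\Gamma(\eta,z')=\varepsilon(Y,Z'|_Y)$ with $Y=\ker(\eta-uZ')$. Otherwise put $\Gamma=0$.

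Let $m_R$ be the mean absolute value of a sum of $R$ independent signs. Comparing second and fourth moments gives $m_R\ge\sqrt{R/3}$. For each $Y$, averaging over the signs gives
$$\mathbb E[\chi(z)\varepsilon(Y,Z'|_Y)]=(m_R/R)\,\mathbb I\{Z|_Y=Z'|_Y\}.$$
Consider the event that $u(Z-Z')\ne0$ and $Z-Z'$ vanishes on the kernel of this vector. It has probability $1-1/q$ if $Z-Z'$ has rank one, and probability zero otherwise. The identity follows with $\kappa=t/(m_R(1-1/q))\le4t/\sqrt R$. ∎

We will use the following consequence:
$$N=A^t\ \text{ and }\ t\ge(1-1/n)j\quad\Longrightarrow\quad\kappa\le C\beta^j\log\ell.\tag{3}$$

Now let $v$ consist of an action string and a bit string. Choose an ordered list of *windows* $I$ of bit positions, each with an independent hash from Lemma 7. The *fingerprint* of $v$ lists its actions, its bits outside all windows, and the hashes of its windows. Let $K(v,v')$ be the probability that the fingerprints of $v$ and $v'$ agree. Telescoping the product over the windows gives
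$$K=\mathrm{Id}+\sum_I\kappa_IM_I,\qquad M_I(v,v')=\mathbb E\big[\mathbb I\{G_I(v)=G_I(v')\}\,\chi(v_I)\,\Gamma(\eta(v_I),v'_I)\big].\tag{4}$$
Here $G_I$ lists the actions, the bits outside all windows, the contents of the windows before $I$, and the hashes of those after $I$.

### B. Plain Models

**The MDP.** Fix $\delta\in(0,1/2)$ with $4^\delta\beta<\gamma$, and let $L$ be large. Put $b_j=\lceil\delta j\rceil$ and $\ell_j=b_1+\dots+b_j\le j^2$. The states form layers $\mathcal X_j=\mathcal A^j\times\{0,1\}^{\ell_j}$ for $0\le j\le L$. Write $\mathcal X_0=\{o\}$.

At $(\alpha,z)\in\mathcal X_j$ with $j<L$, action $a$ draws a uniform $w\in\{0,1\}^{b_{j+1}}$. The next state is

- $(\alpha a,zw)$ with probability $1-2/L$;
- $(\alpha a,\operatorname{reverse}(zw))$ with probability $1/L$;
- $o$ with probability $1/L$.

From layer $L$, every action leads to $o$. A *move* $e$ specifies $a$, $w$ and whether to reverse. It is an injection $\mathcal X_j\to\mathcal X_{j+1}$, and under action $a$ it has probability $p_e\ge2^{-b_{j+1}}/L$.

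**The function space.** For $\sqrt L<j<L$, put $t=\lfloor j/n\rfloor$ and $N=A^{j-t}$. Consider the intervals
$$I_\tau=(\ell_j-\ell_\tau,\ \ell_j-\ell_\tau+\ell_t],\qquad t\le\tau\le j.$$
They cover all $\ell_j$ positions, since $\ell_t\ge b_j$. A minimal subcover covers each position at most twice, so it has at most $2\ell_j/\ell_t\le C$ members. Use these as windows, with parameter $N$, to define fingerprints on $\mathcal X_j$.

Let $\mathcal F$ be spanned by all functions supported on layers $j\le\sqrt L+1$, together with the indicators of the sets $e(D)$. Here $e$ is a move and $D$ is a level set of a realization of the fingerprint. By Lemma 7, $\log\dim\mathcal F\le CL\log L$. Taking $L=\lfloor c\log k/\log\log k\rfloor$ ensures that $\dim\mathcal F\le k$ and that $1/k\le p_e/L$ for every move.

Fix a stable plain model with error at most $1/k$. Call $x\in\mathcal X_j$, $j<L$, *faithful* if
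$$Q^a(x,e(x))\ge(1-2/L)p_e$$
for every move $e$, where $a$ is the action of $e$. States in layers $j\le\sqrt L$ are faithful by the choice of $\mathcal F$.

The *ancestors* of $(\alpha,z)\in\mathcal X_j$ are the states $(\alpha_{\le i},z')\in\mathcal X_i$, $i<j$, where $z'$ is a contiguous substring of $z$ or of its reversal. This relation is transitive. Call a state *clean* if all its ancestors are faithful. We show that almost all clean states are faithful.

**Step 1: estimating the norm.** We have $Q^a\mathbb I_{\{o\}}\ge1/(2L)$ everywhere. Hence $\|\mathbb I_{\{o\}}\|\ge\gamma/(2L)$, and so $\|\delta_o\|_*\le2L/\gamma$.

Fix $\sqrt L<j<L$. Let $\mu$ give mass $1/|\mathcal X_j|$ to each clean state of $\mathcal X_j$. Let $\lambda(x)$ be the last $j-t$ actions of $x$, identified with an element of $\mathbb Z_N$. We claim that for every window $I$ and every map $\theta:\{0,1\}^I\to\mathbb Z_N$,
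$$\big\|N\mu\,\mathbb I\{\lambda=\theta(z_I)\}\big\|_*\le CL^3\gamma^{-j}.\tag{5}$$

Let $I=I_\tau$. Each $x=(\alpha,z)\in\mathcal X_j$ is reached by a path $o=x_0,\dots,x_j=x$ that writes $z_I$ first. The state $x_i$ has actions $\alpha_{\le i}$. For $i<\tau$, its bits are the $\ell_i$ bits of $z$ that start at the left end of $I$. For $\tau\le i<j$, they are the last $\ell_i$ bits of $z$, reversed.

This path passes through ancestors of $x$. It reverses at most twice, at times determined by $\tau$. Consequently $x_{i-1}$ is a fixed function of $x_i$, which we call its predecessor. Moreover, $z_I$ can be read from $x_i$ whenever $i\ge t$.

Fix $\alpha^0\in\mathcal A^t$. Choose decision rules $\pi_1,\dots,\pi_j$ that first play $\alpha^0$ and then spell out $\theta(z_I)$. Let $T_i$ be $\gamma Q^{\pi_i}$ masked to the pairs $(y,y')\in\mathcal X_{i-1}\times\mathcal X_i$ in which $y'$ has predecessor $y$ and last action $\pi_i(y)$.

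The measure $\delta_oT_1\cdots T_j$ has dual norm at most $2L/\gamma$. At a clean state with actions $(\alpha^0,\theta(z_I))$, its value is a single product along the path. That product is at least
$$\gamma^j(1-2/L)^{2j}L^{-2}2^{-\ell_j}\ge c\gamma^jL^{-2}2^{-\ell_j}.$$
The lattice property, followed by averaging over $\alpha^0$, gives (5).

**Step 2: testing the rows.** Fix $x\in\mathcal X_j$ and a move $e$. The function $e(x')\mapsto K(x,x')$, extended by zero, belongs to $\mathcal F$. It takes values in $[0,1]$ and equals one at $e(x)$. By accuracy and (4),
$$Q^a(x,e(x))\ge(1-1/L)p_e-\sum_I|E_{e,I}(x)|,\qquad E_{e,I}(x)=\kappa_I\sum_{x'}Q^a(x,e(x'))M_I(x,x').$$
Apply Lemma 5 to $\gamma Q^a$ and each realization in (4), with $\lambda'(e(x'))=\lambda(x')$ and with the sign of $E_{e,I}(x)$ absorbed into $\chi$. Taking total masses and using (3) and (5), we get
$$\sum_x\mu(x)|E_{e,I}(x)|\le CL^4(\beta/\gamma)^j.$$
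An unfaithful state has $\sum_I|E_{e,I}(x)|>p_e/L$ for one of the $2A2^{b_{j+1}}$ moves. By Markov's inequality, the fraction of $\mathcal X_j$ that is clean but unfaithful is at most
$$CL^6(4^\delta\beta/\gamma)^j\le L^{-4}.$$

**Step 3: bounding the rank.** Let $x$ be uniform in $\mathcal X_{L-1}$. List $x$ and its ancestors by layer, offset and orientation. There are at most $2L^3$ entries, each uniform in its layer. If any entry is unfaithful, then an unfaithful entry of lowest layer is clean. So $x$ is both clean and faithful with probability at least $1-2/L$.

For $j=L-1$, averaging (5) over constant maps $\theta$ gives $\|\mu\|_*\le CL^3\gamma^{-L}$. Fix a move $e$, and apply Lemma 6 to $\gamma Q^a$ and the singletons $\{x\}$ and $\{e(x)\}$. This yields
$$\tfrac12\big(|\mathcal X_{L-1}|\,\gamma p_e/2\big)^{1/2}\le d\,(CL^3\gamma^{-L})^{1/2}.$$
Hence $\log d\ge\frac12\log|\mathcal X_{L-1}|-CL\ge cL^2$, which completes the proof of Theorem 1. ∎

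### C. Models with Copies

The preceding proof reaches one state along several paths, and copies can keep those paths apart. We therefore use a different MDP. The induction below follows the pattern of Rosenfeld's counting method [15].

**The MDP.** Let $b$ be large, $L=\lfloor b^2/\log b\rfloor$ and $\Omega=\mathcal A\times\{0,1\}^b$. The states are the words over $\Omega$ of length at most $L$.

At a word of length $m$, action $a$ first truncates the word to its first $i$ letters, with probability $p(m,i)$. It then appends $(a,z)$ with $z$ uniform. Writing $m'=\min(m,L-1)$, we set $p(m,i)=L^{-2}$ for $0\le i<m'$. The remaining probability, which is at least $1-1/L$, goes to $i=m'$.

**The function space.** Fix $\gamma_0\in(\beta,\gamma)$ and an integer $C_0$ with $(\beta/\gamma_0)^{C_0}\le1/4$. Put $h=C_0b$, $t_0=h$ and $t_{r+1}=t_r+\lfloor t_r/n\rfloor$.

For words of length $j<L$, take one window for each $r$ with $t_r<j$. It holds the bits of the letters in positions $(i,i']$, where
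$$i=\max(0,j-t_{r+1}),\qquad i'=j-t_r,$$
and its parameter is $N=A^{j-i'}$. Order the windows from left to right. Then $M_I(v,v')$ vanishes unless $v$ and $v'$ share their first $i$ letters. Also $j-i\ge h$, and (3) gives $\kappa_I\le CL\beta^{j-i}$.

Let $\mathcal F$ be spanned by the indicators of the sets $\{v\omega:v\in D\}$. Here $\omega\in\Omega$, and $D\subseteq\Omega^j$ is a level set of a realization of the fingerprint, for some $j<L$. Since the $t_r$ grow geometrically,
$$\log\dim\mathcal F\le C(hb+L\log L)\le Cb^2.$$
Taking $b=\lfloor c\sqrt{\log k}\rfloor$ gives $\dim\mathcal F\le k$ and $1/k\le L^{-3}2^{-b}$.

Fix a stable model with error at most $1/k$. We read elements of $\mathcal S$ as words through $\iota$, and write $x\succeq v$ when $v$ is a prefix of $x$.

**Step 1: a scale of norms.** A *rule* $\pi$ maps words to actions. Let $\mathbb I_{\pi,j}$ indicate that each of the first $j$ actions of a word is the value of $\pi$ on the preceding prefix. For $\mu$ supported on words of length at least $j$, define
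$$\|\mu\|_{(j)}=A^j\max_\pi\|\mu\,\mathbb I_{\pi,j}\|_*.$$
These norms have two properties.

(a) Suppose that $T$ is tame and vanishes unless $x$ and $y$ share a prefix of length $i$. Then $\|\mu T\|_{(i)}\le\|\mu\|_{(i)}$, because $T$ commutes with multiplication by $\mathbb I_{\pi,i}$.

(b) Let $i\le i'\le j$, and let $\lambda$ list the actions in positions $(i',j]$. For every function $\theta$ of the first $i'$ letters,
$$\|A^{j-i'}\mu\,\mathbb I\{\lambda=\theta\}\|_{(i)}\le\|\mu\|_{(j)}.$$
Indeed, fixing the actions in positions $(i,i']$ writes $\mathbb I_{\pi,i}\mathbb I\{\lambda=\theta\}$ as a sum of $A^{i'-i}$ indicators $\mathbb I_{\pi',j}$. In particular, $\|\mu\|_*\le\|\mu\|_{(j)}$.

For $u:\Omega^j\to\mathbb R$, put $\Phi_j(u)=|\Omega|^{-j/2}\sum_v|u(v)|^{1/2}$. This functional is subadditive, and it rewards mass that is spread over many words. For $j<L$ and $v\in\Omega^j$, define
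$$m^j_\mu(v)=\sum_{x\succeq v}|\mu(x)|\,p(|x|,j),\qquad W_j=\max\{\Phi_j(m^j_\mu):\|\mu\|_{(j)}\le1\}.$$
Some $\mu\ge0$ has $\|\mu\|_*=\mu(\mathbf 1)=1$, so $W_0\ge1/L$.

**Step 2: a recursion.** Fix $j<L$, and let $\mu\ge0$ attain $W_j$. For a kernel $M$ on $\Omega^j$ and a letter $\omega=(a,z)$, put
$$u_M(v\omega)=\frac\gamma A\sum_{x\succeq v}\ \sum_{v'\in\Omega^j}\ \sum_{y:\,\iota(y)=v'\omega}\mu(x)\,M(v,v')\,Q^a(x,y).$$
The function $v'\omega\mapsto K(v,v')$, extended by zero, belongs to $\mathcal F$. So accuracy gives $u_K(v\omega)\ge(1-1/L)\gamma\,m^j_\mu(v)/|\Omega|$, and hence
$$\Phi_{j+1}(u_K)\ge\sqrt{(1-1/L)\gamma}\;W_j.\tag{6}$$

Next fix $\omega$ and a window $I$ with endpoints $i,i'$. On copies $y$ of the words $v'\omega$, define
$$\nu(y)=\gamma\sum_v\operatorname{sgn}\big(u_{M_I}(v\omega)\big)\sum_{x\succeq v}\mu(x)M_I(v,v')Q^a(x,y),$$
and set $\nu=0$ elsewhere. Apply Lemma 5 with the actions in positions $(i',j]$ as the label. Since $\eta$ depends only on the first $i'$ letters, (a) and (b) give $\|\nu\|_{(i)}\le1$.

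The kernel $M_I$ preserves the first $i$ letters. So for each $w\in\Omega^i$,
$$\sum_{v\succeq w}|u_{M_I}(v\omega)|=\frac1A\sum_{y\succeq w}\nu(y)\le\frac{L^2}A\,m^i_\nu(w).$$
Cauchy–Schwarz over the extensions of each $w$ now gives
$$|\Omega|^{-j/2}\sum_v|u_{M_I}(v\omega)|^{1/2}\le LW_i/\sqrt A.$$
Summing over $\omega$, we obtain $\Phi_{j+1}(u_{M_I})\le L2^{b/2}W_i$. With (4) and (6), this yields
$$\Phi_{j+1}(u_{\rm Id})\ge\sqrt{(1-1/L)\gamma}\;W_j-CL^22^{b/2}\sum_{0\le i\le j-h}\beta^{(j-i)/2}W_i.\tag{7}$$

If $j\le L-2$, define $\mu'(y)=(\gamma/A)\sum_{x\succeq v}\mu(x)Q^a(x,y)$ on copies $y$ of the words $v(a,z)\in\Omega^{j+1}$. For every rule $\pi$,
$$A^{j+1}\mu'\,\mathbb I_{\pi,j+1}=(A^j\mu\,\mathbb I_{\pi,j})\,T.$$
Here $T(x,y)$ is $\gamma Q^{\pi(x_{\le j})}(x,y)$, masked so that $y$ extends $x_{\le j}$ by one letter with action $\pi(x_{\le j})$. Since $T$ is tame, $\|\mu'\|_{(j+1)}\le1$. Also $m^{j+1}_{\mu'}\ge(1-1/L)|u_{\rm Id}|$. Therefore
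$$W_{j+1}\ge\sqrt{1-1/L}\;\Phi_{j+1}(u_{\rm Id}).\tag{8}$$

**Step 3: bounding the rank.** Suppose inductively that $W_{i+1}\ge\sqrt{\gamma_0}\,W_i$ for all $i<j$. The subtracted term in (7) is then at most
$$CL^32^{b/2}(\beta/\gamma_0)^{h/2}W_j\le CL^32^{-b/2}W_j.$$
So $\Phi_{j+1}(u_{\rm Id})\ge(\sqrt\gamma-o(1))W_j$ as $b\to\infty$, uniformly in $j$. For large $b$, (8) continues the induction. At $j=L-1$ we get $\Phi_L(u_{\rm Id})\ge\gamma_0^{L/2}/L$.

On the other hand, Lemma 6 gives $\sum_v|u_{\rm Id}(v\omega)|^{1/2}\le d$ for each $\omega$. Thus $\Phi_L(u_{\rm Id})\le d\,|\Omega|^{1-L/2}$. Comparing the two estimates,
$$\log d\ge cbL\ge c\,\frac{(\log k)^{3/2}}{\log\log k}.$$
This completes the proof of Theorem 2. ∎

## VI. Conclusion

We have measured how far the $L^1$ constraint of [1] can be relaxed. For fixed $A$ and $\gamma$ with $A\gamma^2>1$, arbitrary lattice norms reduce the worst-case dimension of an exact model from exponential to quasi-polynomial, and no further. The power of $\log k$ is $2$ for plain models and $3/2$ when copies are allowed.

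The $\log\log k$ factors and the boundary case $A\gamma^2=1$ remain open. Our lower bounds also do not cover models that are only required to behave well under stationary policies, or models fitted to a single known reward.
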